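\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref,algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\rk}{rk}

\title{On the Necessity of Separate Oracles\\ for Combining Tensor Optimization Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sum $f+g$ of convex functions with Lipschitz derivatives of orders $q<p$ can be minimized at a dimension-free rate if each summand has its own oracle. We study the same problem when the oracle returns derivatives of all orders, but only of the sum. We fix the two Lipschitz constants, the distance bound and the accuracy, put no bound on the other derivatives, and let the dimension $d$ grow. For deterministic methods, the complexity stays bounded if and only if $p=q+1$. For even $p$ it is $\Theta(d^{p-q-1})$, with or without randomization, even at accuracies for which one call to each summand is enough. For $q=1$, $p=3$, the deterministic complexity is $\Theta(\sqrt d)$. For odd $p\ge5$ our deterministic bounds differ by a factor $O(d)$. As a building block, we prove that locating the minimizer of a strongly convex polynomial of fixed even degree to sufficiently high precision takes as many adaptive linear measurements as learning the polynomial, up to a constant factor.
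\end{abstract}

\section{Introduction}
The worst-case theory of tensor methods for one convex function is well developed. If the $p$-th derivative is $L_p$-Lipschitz and a solution lies within distance $R$, then in high dimension the best error after $N$ calls has order $L_pR^{p+1}/N^{(3p+1)/2}$. The lower bounds are in \cite{ASS,NesImpl}, and methods that attain them are in \cite{KG,Carmon}. The size of the lower derivatives does not enter this rate. For instance, a convex polynomial of degree $p$ is minimized after one call, however large its coefficients are.

Kamzolov, Gasnikov and Dvurechensky \cite{KGD} considered sums $F=f+g$ in which $f$ has a Lipschitz derivative of order $q$ and $g$ has one of order $p>q$. Such a sum need not have a Lipschitz derivative of any order. Their multi-composite method builds a Taylor model of each summand and has error $O(L_{q,f}R^{q+1}/N^q+L_{p,g}R^{p+1}/N^p)$, where $R$ bounds the distance from the iterates to a solution. The two oracles are always called at the same point, so the method may seem to need nothing more than local information about $F$. This leads to our question. \textit{Can such a guarantee be obtained by a method that sees all derivatives of $f+g$, but is not told how they are divided between $f$ and $g$?}

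For first-order methods the answer is positive. Grimmer \cite{Grimmer} showed that the universal fast gradient method, which sees only the sum, adapts to summands with different H\"older exponents. There, separate oracles serve to reduce the number of calls to an expensive summand \cite{Lan,KB}. We show that for tensor methods they can decide whether a dimension-free bound exists at all.

First, we consider even $p$. With the other parameters fixed, the complexity in dimension $d$ is $\Theta(d^{p-q-1})$ for both deterministic and randomized methods. So, up to a constant factor, one cannot do better than to recover the whole Taylor polynomial of $g$ by finite differences. The lower bound has two ingredients. An arbitrarily small convex summand can limit every oracle answer to $O(d^{q+1})$ linear measurements of a polynomial, and $\Omega(d^p)$ measurements are needed to locate the minimizer of that polynomial.

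Second, we consider odd $p\ge q+2$, where convexity restricts the $p$-th derivative. Deterministic methods still need $\sqrt{2d}-3$ calls. For $q=1$, $p=3$ we give a method with $2\sqrt d+O(\log d)$ calls, so here finite differences along all coordinates are not optimal. This determines the deterministic complexity for all pairs with $p\le4$. It is bounded for adjacent orders, and it has order $\sqrt d$, $d$ and $d^2$ for $(q,p)=(1,3)$, $(2,4)$ and $(1,4)$. For odd $p\ge5$ with $p\ge q+2$ a gap remains.

Note that these lower bounds use polynomials with very large coefficients, which the assumptions of \cite{KGD} allow. This is unavoidable for a bound such as $d^2$, since cutting-plane methods need $O(d\log(V/\e))$ calls when $F$ varies by $V$ on the ball \cite{NY}. In Section~\ref{sec:bounded} we show that polynomially large coefficients already force $\Omega(d)$ deterministic calls if $[q+2,p]$ contains an even integer.

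Several ideas come from earlier work. Changing a function near the query points to make high derivatives useless is a known device \cite{NY,AS}. The closest line of research concerns oracles whose order is below the order of smoothness. It includes the superfast methods of \cite{NesSuper}, whose inner iteration counts depend logarithmically on the size of lower derivatives, and the recent preprint \cite{Superfast}, which proves lower bounds with chains placed in orthogonal blocks. Theorems~\ref{th:odd} and~\ref{th:bounded} reduce our problem to that model and use resisting oracles of this established kind. Lemma~\ref{lem:measure} is close in spirit to the lower bounds of \cite{LT} for solving a polynomial equation and of \cite{BHSW} for quadratics. The shifted grids in Appendix~\ref{app:mask} are borrowed from Kolmogorov \cite{Kolm}. To our knowledge, the exponents $p-q-1$ and $1/2$ are new.

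\section{Problem Statement and Preliminaries}
We work in $\R^d$ with the Euclidean norm and use the operator norm for multilinear forms. For symmetric forms this norm is attained on the diagonal. The Taylor polynomial is denoted by
\[
\Omega_k(f,x;y)=\sum_{j=0}^k\frac1{j!}D^jf(x)[y-x]^j .
\]
Fix integers $1\le q<p$ and positive numbers $L_{q,f}$, $L_{p,g}$, $R$, $\e$.

\begin{definition}
The class $\cF_d$ consists of the functions $F=f+g$, where $f,g\in C^\infty(\R^d)$ are convex,
\[
\|D^{q+1}f(x)\|\le L_{q,f},\qquad \|D^{p+1}g(x)\|\le L_{p,g}\qquad\text{for all }x,
\]
and $F$ has a minimizer $x_*$ with $\|x_*\|\le R$. The \emph{joint oracle} at $x\in\R^d$ returns $D^kF(x)$ for all $k\ge0$.
\end{definition}

Let $N(d)$ be the least number of joint calls with which a deterministic method finds, for every $F\in\cF_d$, a point $\hat x$ with $F(\hat x)-F(x_*)\le\e$. Let $N_{\rm rand}(d)\le N(d)$ be the same number for measurable randomized methods that succeed on every $F$ with probability at least $1/2$. Methods know the parameters and may query any point. Only oracle calls are counted. We put
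\[
r=q+1,\qquad \kappa=p-q-1,\qquad \Delta=L_{q,f}R^{q+1}+L_{p,g}R^{p+1}.
\]
In all lemmas and proofs we rescale so that $R=1$, and $B$ is the closed unit ball.

\begin{lemma}\label{lem:finish}
Suppose we know a polynomial $P$ with $\|\nabla^2F-\nabla^2P\|\le K$ on $B$, where $K>0$. Then $\lceil16K/\e\rceil$ joint calls suffice.
\end{lemma}
\begin{proof}
The model $m_x(y)=P(y)+\Omega_1(F-P,x;y)+\frac K2\|y-x\|^2$ satisfies $F(y)\le m_x(y)\le F(y)+K\|y-x\|^2$ for $x,y\in B$. Let $x_0=0$, let $x_{k+1}$ minimize $m_{x_k}$ on $B$, and put $\delta_k=F(x_k)-F(x_*)$. Comparison with $y=x_k+\alpha(x_*-x_k)$ gives $\delta_{k+1}\le(1-\alpha)\delta_k+4K\alpha^2$ for $\alpha\in[0,1]$. With $\alpha=2/(k+2)$, induction gives $\delta_k\le16K/(k+2)$ for $k\ge1$.
\end{proof}

With separate oracles, one call to each summand gives $P=\Omega_q(f,0;\cdot)+\Omega_p(g,0;\cdot)$, for which we can take $K=\Delta$. Hence the complexity does not depend on $d$. Moreover, $|F-P|\le\Delta/2$ on $B$, so for $\e\ge\Delta$ it is enough to minimize $P$ on $B$ with no further calls. With the joint oracle we can estimate $P$ by interpolation.

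\begin{theorem}\label{th:upper}
There is a constant $C_p$ such that
\[
N(d)\le\binom{d+\kappa}{\kappa}+\left\lceil C_p\,d^{\kappa/2}\Delta/\e\right\rceil .
\]
In particular, $N(d)$ is bounded if $p=q+1$.
\end{theorem}
\begin{proof}
Query the nodes $\alpha/\kappa\in B$, where $\alpha\in\mathbb Z_{\ge0}^d$ and $\sum_i\alpha_i\le\kappa$. For $\kappa=0$ the only node is $0$. The nodes in a coordinate subspace determine the restriction to it of any polynomial of degree at most $\kappa$. A partial derivative of order $j\le\kappa$ involves at most $\kappa$ coordinates. So its value at $0$ is a linear combination of nodal values, with the sum of absolute weights bounded in terms of $p$.

Apply this to the tensor-valued polynomial $x\mapsto D^r\Omega_p(g,0;x)$. It has degree at most $\kappa$ and differs from $D^rF(x)$ by at most $\Delta$ on $B$. We obtain every $r$-linear form $D^{r+j}g(0)[e_{i_1},\dots,e_{i_j},\cdot]$ with error $O_p(\Delta)$. Since $\|h\|_1\le\sqrt d\|h\|$, after symmetrization we have forms $T_k$, $r\le k\le p$, with $\|T_k-D^kg(0)\|=O_p(d^{\kappa/2}\Delta)$. For $P(x)=\Omega_q(F,0;x)+\sum_{k=r}^pT_k[x]^k/k!$ we get
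\[
F-P=\bigl(f-\Omega_q(f,0;\cdot)\bigr)+\bigl(g-\Omega_p(g,0;\cdot)\bigr)+\sum_{k=r}^p\frac1{k!}\bigl(D^kg(0)-T_k\bigr)[\,\cdot\,]^k .
\]
Thus Lemma~\ref{lem:finish} applies with $K=O_p(d^{\kappa/2}\Delta)$.
\end{proof}

All our hard functions are small perturbations of the following ones. We write $\|e\|_{C^r}=\max_{0\le j\le r}\sup_{x\in\R^d}\|D^je(x)\|$.

\begin{definition}
A function $G\in C^\infty(\R^d)$ is \emph{admissible} with modulus $\sigma>0$ if $\nabla^2G\succeq\sigma I$ and $\|D^{p+1}G\|\le L_{p,g}$ everywhere, and its minimizer $\mu(G)$ has norm at most $1/2$.
\end{definition}

\begin{lemma}\label{lem:perturb}
If $G$ is admissible with modulus $\sigma$, $e\in C^\infty$ and $\|e\|_{C^r}\le\eta\le\frac12\min\{\sigma,L_{q,f}\}$, then $G+e\in\cF_d$.
\end{lemma}
\begin{proof}
Take $f=e+\frac\eta2\|x\|^2$ and $g=G-\frac\eta2\|x\|^2$. Both are convex, since $r\ge2$. Also $\|D^{q+1}f\|\le2\eta$ and $D^{p+1}g=D^{p+1}G$. The sum is strongly convex, and its minimizer satisfies $\sigma\|x_*-\mu(G)\|\le\|\nabla G(x_*)\|\le\eta$. Hence $\|x_*\|\le1$.
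\end{proof}

\section{Even order of smoothness}
Let $s$ be an even integer with $q+2\le s\le p$. Let $\cP$ be the space of polynomials of degree at most $s$ on $\R^d$, with any fixed inner product. The polynomial $G_0(x)=\|x\|^2+\|x\|^s$ has Hessian at least $2(1+\|x\|^{s-2})I$, while $\|\nabla^2w(x)\|\le C\|w\|(1+\|x\|^{s-2})$ for $w\in\cP$. So there is an open ball $\mathcal O\subset\cP$ around $G_0$ in which every $G$ has $\nabla^2G\succeq I$ and $\|\nabla G(0)\|\le1/2$. Then $\|\mu(G)\|\le1/2$. Since $D^{p+1}G=0$, the function $aG$ is admissible with modulus $a$ for every $a>0$.

A \emph{linear measurement} of $G$ is the exact value of a linear functional on $\cP$. The next two lemmas are proved in Appendices~\ref{app:measure} and~\ref{app:mask}.

\begin{lemma}\label{lem:measure}
There is $\delta>0$ with the following property. For every randomized procedure that makes fewer than $\binom{\lceil d/2\rceil+s-1}{s}$ adaptive linear measurements and outputs $\hat x$, there is $G\in\mathcal O$ for which $\Pr\{\|\hat x-\mu(G)\|\le\delta\}<1/2$.
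\end{lemma}

\begin{lemma}\label{lem:mask}
For every $\zeta>0$ there is a linear map $\Lambda:\cP\to C^\infty(\R^d)$ such that $\|\Lambda G-G\|_{C^r}\le\zeta\|G\|$ and, at every $x\in\R^d$, the linear map $G\mapsto(D^k\Lambda G(x))_{k\ge0}$ has rank at most $\binom{d+r}{r}+d$.
\end{lemma}

It is important that $\delta$ does not depend on the procedure, because a method can read the scale of the function from the first answer.

\begin{theorem}\label{th:even}
For every even $s$ with $q+2\le s\le p$ and all positive $L_{q,f},L_{p,g},R,\e$,
\[
N_{\rm rand}(d)\ \ge\ \binom{\lceil d/2\rceil+s-1}{s}\Big/\left(\binom{d+q+1}{q+1}+d\right)=\Omega_p\bigl(d^{\,s-q-1}\bigr).
\]
\end{theorem}
\begin{proof}
Take $\delta$ from Lemma~\ref{lem:measure} and put $a=\max\{1,4\e/\delta^2\}$ and $\eta=\frac12\min\{1,L_{q,f},\e\}$. As $\mathcal O$ is bounded, Lemma~\ref{lem:mask} gives $\Lambda$ with $\|a\Lambda G-aG\|_{C^r}\le\eta$ for all $G\in\mathcal O$. By Lemma~\ref{lem:perturb}, $F=a\Lambda G$ belongs to $\cF_d$. If $\hat x$ is an $\e$-solution for $F$, then
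\[
\frac a2\|\hat x-\mu(G)\|^2\le aG(\hat x)-aG(\mu(G))\le\e+2\eta\le2\e ,
\]
so $\|\hat x-\mu(G)\|\le\delta$. The number $a$ and the map $\Lambda$ do not depend on $G$. Therefore each joint call can be answered with at most $\binom{d+r}{r}+d$ linear measurements of $G$, and Lemma~\ref{lem:measure} gives the bound.
\end{proof}

Theorems~\ref{th:upper} and~\ref{th:even} give the following result.

\begin{corollary}
Let $p$ be even and let the other parameters be fixed. Then both $N(d)$ and $N_{\rm rand}(d)$ are $\Theta(d^{p-q-1})$ as $d\to\infty$.
\end{corollary}

For $p=q+1$ the lower bound only says that one call is needed, which is clear from the quadratics $a\|x-x_*\|^2$ with large $a$.

\section{Odd order of smoothness}
A convex polynomial cannot have odd degree $p\ge3$, so Theorem~\ref{th:even} does not apply when $p=q+2$ is odd. We treat this case for deterministic methods, against which derivatives need to be hidden only at the query points.

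\begin{lemma}\label{lem:surgery}
Let $G$ be admissible and $k\ge r$. Take a deterministic method that reaches accuracy $\e$ on $\cF_d$ in $N$ calls, and answer each query $x$ with the derivatives of $\Omega_k(G,x;\cdot)$ at $x$. Then its output is an $\e$-solution for $G$.

The same holds for a method that works only on $\{F\in\cF_d:\|D^{k+1}F\|\le M\}$, provided $\|D^{k+1}G\|\le M/C_k$. The constant $C_k$ depends only on $k$.
\end{lemma}
\begin{proof}
Let $x_i$ be the distinct query points. Fix a smooth function $\chi$ on $\R$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. Put
\[
e(x)=\sum_i\chi\bigl(\|x-x_i\|^2/\rho^2\bigr)\bigl(\Omega_k(G,x_i;x)-G(x)\bigr).
\]
For small $\rho$ the supports are disjoint, and the answers are those of the joint oracle for $G+e$. Let $M'$ bound $\|D^{k+1}G\|$ on the balls of radius $\rho$ around the $x_i$. The Taylor and Leibniz formulas give $\|D^je\|\le O_k(M'\rho^{k+1-j})$ for $j\le k+1$. Thus $\|e\|_{C^r}\to0$ as $\rho\to0$, and $G+e\in\cF_d$ for small $\rho$ by Lemma~\ref{lem:perturb}. The output does not depend on $\rho$, so the first claim follows in the limit. The case $j=k+1$ gives the second.
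\end{proof}

The hard function below is a chain of monomials of degree $p$. Each monomial is made convex by a much larger term in the preceding block of variables.

\begin{theorem}\label{th:odd}
If $p$ is odd and $p\ge q+2$, then $N(d)\ge\sqrt{2d}-3$ for all positive $L_{q,f},L_{p,g},R,\e$.
\end{theorem}
\begin{proof}
Suppose a method succeeds with $N<\sqrt{2d}-3$ calls, and put $n=N+1$. Since $n(n+3)/2\le d$, we can select disjoint blocks $y_j\in\R^{j+1}$, $j=1,\dots,n$, of coordinates of $x$. For unit vectors $v_j\in\R^{j+1}$ let $t_j=\la v_j,y_j\ra$. Put $t_0=\tau=1/(2\sqrt n)$ and $\lambda=L_{p,g}/p!$, fix $a>2\e/\tau^2$, and define
\[
G(x)=\frac a2\|x\|^2+\frac\lambda{p+1}\|x\|^{p+1}+\sum_{j=1}^n\frac{a_j}{p-1}\|y_j\|^{p-1}-\sum_{j=1}^nb_jt_{j-1}^{p-1}t_j .
\]
The coefficients are found backwards from $b_{n+1}=0$ by
\begin{equation}\label{eq:coef}
a_j=np^4b_{j+1}^2/\lambda,\qquad
\tau^{p-1}\bigl(b_j+(p-1)b_{j+1}\bigr)=a\tau+\lambda2^{1-p}\tau+a_j\tau^{p-2}.
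\end{equation}
They do not depend on the $v_j$. As $p$ is odd, $G$ is a polynomial, and $\|D^{p+1}G\|=L_{p,g}$.

Let $h$ be a direction with blocks $h_j$. For $j\ge2$, the second derivative of $b_jt_{j-1}^{p-1}t_j$ along $h$ has absolute value at most
\[
p^2|b_j|\,\|y_{j-1}\|^{p-3}\|x\|\,\|h_{j-1}\|\,\|h\|
\le a_{j-1}\|y_{j-1}\|^{p-3}\|h_{j-1}\|^2+\frac\lambda n\|x\|^{p-1}\|h\|^2 .
\]
Here we used $\|y_{j-1}\|\le\|x\|$ and the inequality of arithmetic and geometric means. The sum of the right-hand sides is at most the second derivative along $h$ of the second and third terms of $G$. The monomial with $j=1$ is linear. Hence $\nabla^2G\succeq aI$. By \eqref{eq:coef}, the gradient vanishes at the point with $y_j=\tau v_j$ and all other coordinates zero. This point has norm $1/2$, so $G$ is admissible.

Run the method as in Lemma~\ref{lem:surgery} with $k=p-1$. Denote the queries by $x_1,\dots,x_N$ and the output by $x_n$. Once $x_j$ is known, choose $v_j$ orthogonal to the $j$-th blocks of $x_1,\dots,x_j$. At $x_i$, each monomial with $j>i$ is a product of $p$ vanishing linear forms, so its derivatives up to order $p-1$ are zero. Thus the $i$-th answer uses only $v_1,\dots,v_i$, and the construction is consistent. At the output $t_n=0$, so its error is at least $a\tau^2/2>\e$. This contradicts Lemma~\ref{lem:surgery}.
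\end{proof}

\begin{corollary}
The deterministic complexity $N(d)$ is bounded in $d$ if and only if $p=q+1$.
\end{corollary}

Now we show that $\sqrt d$ is the right order for $q=1$, $p=3$. Divide $F$ and $\e$ by $\Delta$, so that $\Delta=1$. After a call at $0$, choose orthonormal coordinates in which
\[
H:=\nabla^2F(0)+I=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2),\qquad\sigma_1\ge\dots\ge\sigma_d\ge1 .
\]
Set $\sigma_j=1$ for $j>d$, $m=\lceil\sqrt d\,\rceil$ and $u_j(x)=\partial_jF(x)/\sigma_j$. For $i=1,\dots,m$ define
\begin{gather*}
I_i=\{j\le d:\ j\equiv i\ (\mathrm{mod}\ m),\ \sigma_j\ge8d^2\},\qquad c_i=\sum_{j\in I_i}e_j/\sigma_j\in B,\\
\phi_i(y)=\la c_i,\nabla F(0)+\nabla^2F(0)y\ra+\tfrac12\bigl(\nabla^2F(c_i)-\nabla^2F(0)\bigr)[y,y].
\end{gather*}
The quadratic $\phi_i$ approximates the derivative of $F$ along $c_i$ on the whole ball. So $m$ calls give $m$ approximate equations for $x_*$. The same equations can be used at every step, each time to locate the next $m$ coordinates.

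The operation $\mathrm{Step}(x,\gamma)$ calls the oracle at $x$ and returns any $y\in B$ such that
\begin{equation}\label{eq:step}
|\phi_i(y)|\le2\quad(i\le m),\qquad
|\sigma_j(y-x)_j+u_j(x)|\le4d(\gamma/\sigma_j+2)\quad(j\le d).
\end{equation}
This system may be nonconvex, and we make no claim about the arithmetic cost of solving it.

\begin{algorithm}[h!]
\caption{Joint-oracle method for $q=1$, $p=3$}\label{alg}
\begin{algorithmic}[1]
\STATE Call the oracle at $0,c_1,\dots,c_m$. Set $x=0$ and $\gamma_k=(72d^2)^k\sigma_{km+1}$.
\FOR{$k=0$ \TO $m-1$}
\STATE $x:=\mathrm{Step}(x,\gamma_k)$
\ENDFOR
\STATE $\gamma:=\gamma_m$
\WHILE{$\gamma>128d$}
\STATE $x:=\mathrm{Step}(x,\gamma)$, then $\gamma:=8\sqrt{d\gamma}$
\ENDWHILE
\STATE Repeat $x:=\argmin_{y\in B}\bigl\{\la\nabla F(x),y-x\ra+\frac32\la H(y-x),y-x\ra\bigr\}$ for $O((1+1/\e)\log(d+d/\e))$ iterations.
\RETURN $x$
\end{algorithmic}
\end{algorithm}

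\begin{theorem}\label{th:sqrt}
For $q=1$, $p=3$ and $d\ge2$,
\[
\sqrt{2d}-3\ \le\ N(d)\ \le\ 2\sqrt d+O\bigl((1+\Delta/\e)\log(d+d\Delta/\e)\bigr).
\]
\end{theorem}
The lower bound is Theorem~\ref{th:odd}. The upper bound is attained by Algorithm~\ref{alg}, which we analyze in Appendix~\ref{app:alg}.

\section{Sums of bounded scale}\label{sec:bounded}
Suppose now that we also know a bound $\|D^sF\|\le M$ on $\R^d$. A method may then ignore the decomposition. The optimal tensor method of order $s-1$ needs $O_s\bigl(1+(MR^s/\e)^{2/(3s-2)}\bigr)$ calls \cite{KG}. For the following values of $s$, no deterministic method does better in high dimension, however small $L_{q,f}$ and $L_{p,g}$ are.

\begin{theorem}\label{th:bounded}
Let $s$ be even and $q+2\le s\le p$. Suppose a deterministic method reaches accuracy $\e$ with $N\le d/2-1$ joint calls on every $F\in\cF_d$ with $\|D^sF\|\le M$. Then
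\[
\e\ge c_s\,MR^s(N+1)^{-(3s-2)/2},
\]
where $c_s>0$ depends only on $s$.
\end{theorem}
\begin{proof}
We use the standard chain \cite{ASS,NesImpl}, which is a polynomial for even $s$. Put $n=N+1$, $t_0=\tau=1/(2\sqrt n)$ and $t_j=\la v_j,x\ra$ for orthonormal $v_1,\dots,v_n$. For $\sigma>0$ let
\[
G(x)=\lambda\sum_{j=1}^n(t_{j-1}-t_j)^s+\frac\sigma2\|x\|^2,\qquad\lambda=\frac{M}{2^ss!\,C_{s-1}},
\]
with $C_{s-1}$ from Lemma~\ref{lem:surgery}. Then $\|D^sG\|\le M/C_{s-1}$ and $G(\tau\sum_jv_j)=\sigma/8$. So $\|\mu(G)\|\le1/2$ and $G$ is admissible.

Apply Lemma~\ref{lem:surgery} with $k=s-1$, and treat the output as the $n$-th query. Choose $v_j$ orthogonal to $v_1,\dots,v_{j-1}$ and to the first $j$ queries, which is possible since $d\ge2n$. As before, the $i$-th answer uses only $v_1,\dots,v_i$. At the output $t_n=0$, so Jensen's inequality gives $\e\ge\lambda n(\tau/n)^s-\sigma/8$. Let $\sigma\to0$.
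\end{proof}

In particular, $\Omega(d)$ joint calls are needed once $MR^s/\e\ge d^{(3s-2)/2}$. If also $\Delta\le\e$, one call to each summand solves the same problems.

\section{Conclusion}
The dimension-free guarantee of the multi-composite method of \cite{KGD} depends on knowing how the derivatives are divided between the summands. For deterministic methods, the joint oracle allows a dimension-free bound exactly when the two orders are adjacent. With the other parameters fixed, its complexity is $\Theta(d^{p-q-1})$ for even $p$, also with randomization, and its deterministic complexity is $\Theta(\sqrt d)$ for orders one and three.

Two questions remain open. For odd $p\ge5$, we place the exponent of $d$ only in $[1/2,1]$ when $p=q+2$ and in $[p-q-2,\,p-q-1]$ when $p\ge q+3$. For odd $p=q+2$ we have no growing lower bound for randomized methods.

\appendix
\section{Minimizing a polynomial from linear measurements}\label{app:measure}
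Here we prove Lemma~\ref{lem:measure}. Put $n=\lceil d/2\rceil$ and $m=\binom{n+s-1}{s}-1$. After some measurements, the consistent polynomials form an affine space $G+W$. For a subspace $W\subseteq\cP$ define
\[
\rk(W,x)=\dim\{\nabla w(x):w\in W\}.
\]
By the implicit function theorem, $\mu$ is real analytic on $\mathcal O$, and
\begin{equation}\label{eq:dmu}
D\mu(G)[w]=-\nabla^2G(\mu(G))^{-1}\nabla w(\mu(G)).
\end{equation}
So $\rk(W,\mu(G))$ counts the directions in which the minimizer can still move. We show that this number stays at least $n$ almost surely.

\begin{lemma}\label{lem:rank}
Let $W$ have codimension at most $m$ in $\cP$, and let $t\mapsto x(t)$ be a smooth immersion of a nonempty open subset of $\R^n$ into $\R^d$. Then $\rk(W,x(t))\ge n$ for some $t$.
\end{lemma}
\begin{proof}
Suppose not. Shift the parameter so that $\rk(W,x(t))$ is maximal at $t=0$. Then it is constant near $0$. The orthogonal complement $U(t)$ of $\{\nabla w(x(t)):w\in W\}$ therefore varies continuously near $0$, and its dimension is at least $d-n+1\ge n$. Choose a linear map $\pi:\R^d\to\R^n$ that sends both $U(0)$ and the range of $x'(0)$ onto $\R^n$. A generic map does so.

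The polynomials $w(x)=Q(\pi(x-x(0)))$, where $Q$ is a form of degree $s$ on $\R^n$, make up a space of dimension $m+1$. Hence one of them, with $Q\ne0$, lies in $W$. Fix $u\in U(0)$ and $t\in\R^n$, and take $u_\lambda\in U(\lambda t)$ with $u_\lambda\to u$ as $\lambda\downarrow0$. By homogeneity,
\[
0=\lambda^{1-s}\la u_\lambda,\nabla w(x(\lambda t))\ra
=\Bigl\la\pi u_\lambda,\nabla Q\Bigl(\pi\frac{x(\lambda t)-x(0)}\lambda\Bigr)\Bigr\ra
\ \longrightarrow\ \la\pi u,\nabla Q(\pi x'(0)t)\ra .
\]
Both $\pi u$ and $\pi x'(0)t$ are arbitrary vectors of $\R^n$. Thus $\nabla Q\equiv0$, a contradiction.
\end{proof}

Call $G\in\mathcal O$ \emph{good for $W$} if $\rk(W,\mu(G))\ge n$.

\begin{lemma}\label{lem:good}
If $G$ is good for $W$ and $W'$ has codimension at most $m$ in $\cP$, then almost every point of $(G+W)\cap\mathcal O$ is good for $W'$.
\end{lemma}
\begin{proof}
Take $w_1,\dots,w_n\in W$ with independent gradients at $\mu(G)$. By \eqref{eq:dmu}, the map $t\mapsto\mu(G+\sum_it_iw_i)$ is an immersion near $0$. By Lemma~\ref{lem:rank}, some point of $(G+W)\cap\mathcal O$ is good for $W'$. Form the matrix of gradients of a basis of $W'$ at $\mu(G')$. One of its $n\times n$ minors is then a nonzero analytic function of $G'$ on the convex, relatively open set $(G+W)\cap\mathcal O$. The zero set of such a function has measure zero.
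\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:measure}]
Draw the unknown polynomial from a continuous density $\varphi$ with compact support $K\subset\mathcal O$. By averaging, it is enough to find $\delta$ for which the success probability of all deterministic procedures is bounded by a number less than $1/2$. We may assume that a procedure makes exactly $m$ measurements, that they are inner products with successive orthonormal vectors, and that its output lies in $B$.

For $G\in\cP$, a subspace $W$ of codimension $k$ and $\delta\ge0$, define $S_k(G,W,\delta)$ backwards in $k$ by
\begin{align*}
S_m(G,W,\delta)&=\sup_{x\in B}\int_W\varphi(G+w)\,\mathbf 1\{\|\mu(G+w)-x\|\le\delta\}\,dw,\\
S_k(G,W,\delta)&=\sup_{v\in W,\ \|v\|=1}\int_\R S_{k+1}(G+tv,W\cap v^\perp,\delta)\,dt .
\end{align*}
The first integrand is taken to be zero outside $K$. Each $S_k$ is bounded, and it vanishes if $G+W$ misses $K$.

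Each $S_k$ is upper semicontinuous in $(G,W,\delta)$, with $W$ in the Grassmannian. Indeed, take a convergent sequence of arguments. Pass to a subsequence along which near-maximizers $x$ or $v$, and orthonormal bases of $W$, converge. The integrands are uniformly bounded and supported in a common bounded set. They are upper semicontinuous in all their variables, directly for $k=m$ and by induction for $k<m$. The reverse Fatou lemma gives the claim.

By Fubini's theorem and backward induction, $S_k(G,W,\delta)$ bounds the integral of $\varphi$ over the successful inputs in $G+W$, whenever $G+W$ is the set consistent with the first $k$ answers. So the success probability is at most $S_0(G_0,\cP,\delta)$.

Finally, we claim that $S_k(G,W,0)=0$ if $G+W$ contains a point that is good for $W$. For $k=m$, the map $\mu$ is analytic and nonconstant on $(G+W)\cap\mathcal O$, so its level sets have measure zero. For $k<m$, fix $v$ and put $W'=W\cap v^\perp$. By Lemma~\ref{lem:good} and Fubini's theorem, for almost every $t$ the relatively open set $(G+tv+W')\cap\mathcal O$ is empty or contains a point good for $W'$. In both cases $S_{k+1}(G+tv,W',0)=0$, which proves the claim.

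Since $G_0$ is good for $\cP$, we have $S_0(G_0,\cP,0)=0$. Upper semicontinuity gives $\delta>0$ with $S_0(G_0,\cP,\delta)<1/2$.
\end{proof}

\section{Hiding the high derivatives everywhere}\label{app:mask}
\begin{proof}[Proof of Lemma~\ref{lem:mask}]
Let $b_1,\dots,b_J$ be an orthonormal basis of $\cP$. We replace each $b_i$ by its Taylor polynomials on the cells of a fine grid, and use a different shift of the grid for each $i$. The constants $C$ below may depend on $d$, $s$ and the basis, but not on $x$ or on the small parameter $\rho$.

To make the cells shrink at infinity, put $\omega(x)=(1+\|x\|^2)^s$ and $\Psi(x)=\omega(x)x$. The Jacobian of $\Psi$ is symmetric and at least $\omega(x)I$, so $\Psi$ is a diffeomorphism of $\R^d$. Also $\|D^j\Psi\|\le C\omega$ for $1\le j\le r$, and $\|D^{r+1}b_i\|\le C\omega$. Let $\theta$ be the indicator of $[0,1)$ convolved with a smooth probability density supported in $[-\frac1{4J},\frac1{4J}]$. For each $i$, the functions
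\[
\chi_{i,z}(x)=\prod_{l=1}^d\theta\Bigl(\frac{\Psi_l(x)}\rho-\frac iJ-z_l\Bigr),\qquad z\in\mathbb Z^d,
\]
form a locally finite partition of unity, and at most $2^d$ of their supports contain a given point. Choose $c_{i,z}$ in the support of $\chi_{i,z}$ and define
\[
\Lambda b_i=\sum_z\chi_{i,z}\,\Omega_r(b_i,c_{i,z};\cdot).
\]

Let $x$ lie in the support of $\chi_{i,z}$, and write $c=c_{i,z}$ and $h=\rho/\omega(x)$. Then $\|x-c\|\le\|\Psi(x)-\Psi(c)\|\le2\sqrt d\rho\le1$ for small $\rho$. So $\omega$ is comparable to $\omega(x)$ on the segment $[c,x]$, and the bound on the Jacobian improves the estimate to $\|x-c\|\le Ch$. For $0\le j\le r$ we have
\[
\|D^j\chi_{i,z}(x)\|\le Ch^{-j},\qquad
\bigl\|D^j\bigl(b_i-\Omega_r(b_i,c;\cdot)\bigr)(x)\bigr\|\le C\omega(x)h^{r+1-j}.
\]
By the Leibniz formula, $\|D^j(\Lambda b_i-b_i)(x)\|\le C\omega(x)h^{r+1-j}\le C\rho$. A small enough $\rho$ gives the required approximation.

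Fix $x$. Call $i$ exceptional if, for some $l$, the number $\Psi_l(x)/\rho-i/J$ is within $\frac1{4J}$ of an integer. Each $l$ gives at most one such $i$, so there are at most $d$ exceptional indices. For every other $i$, the function $\Lambda b_i$ equals a polynomial of degree at most $r$ near $x$. Hence the germs at $x$ of all functions $\Lambda G$ lie in a space of dimension at most $\binom{d+r}{r}+d$.
\end{proof}

\section{Analysis of Algorithm~\ref{alg}}\label{app:alg}
\begin{proof}[Proof of the upper bound in Theorem~\ref{th:sqrt}]
Recall that $R=1$ and $L_{1,f}+L_{3,g}=1$. Put $A=\nabla^2g(0)$ and $T=D^3g(0)$. Then $A+I\preceq H\preceq A+2I$ and $\|\nabla^2g(x)-A-T[x]\|\le\|x\|^2/2$. As in \cite{NesImpl}, convexity of $g$ at $\pm tx$ gives
\begin{equation}\label{eq:third}
\pm T[x]\preceq\frac1tA+\frac t2I\qquad(x\in B,\ t>0).
\end{equation}
If $\pm X\preceq Y$, then $|X_{ij}|\le\sqrt{Y_{ii}Y_{jj}}$. So the choice $t=\max\{\sigma_i,\sigma_j\}$ gives $|T[x]_{ij}|\le\frac32t$. Since $\|\nabla^2F(x)-H-T[x]\|\le\frac52$ on $B$, we get $|(\nabla^2F(x)-H)_{ij}|\le4(\sigma_i+\sigma_j)$ there.

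Put $z_j(x)=\sigma_j(x-x_*)_j$. Integrating the Hessian from $x_*$ to $x$, we obtain
\begin{equation}\label{eq:uz}
|u_j(x)-z_j(x)|\le4d\bigl(\|z(x)\|_\infty/\sigma_j+2\bigr)\qquad(x\in B).
\end{equation}
Next, for $y\in B$,
\begin{equation}\label{eq:phi}
\Bigl|\phi_i(y)-\sum_{j\in I_i}u_j(y)\Bigr|=|\phi_i(y)-\la c_i,\nabla F(y)\ra|\le2 .
\end{equation}
Indeed, $f$ contributes at most $\frac32L_{1,f}$ to the difference. For $g$, the terms $\frac12T[c_i,y,y]$ cancel by symmetry of $T$, and the two Taylor remainders contribute at most $(\frac14+\frac16)L_{3,g}$.

\emph{One step.} Suppose $x\in B$ and $\|z(x)\|_\infty\le\gamma$. By \eqref{eq:uz} and \eqref{eq:phi}, the point $x_*$ satisfies \eqref{eq:step}, so the step is well defined. Let $y$ be its output and write $z=z(y)$. Subtracting the constraints for $y$ and $x_*$, and using $y,x_*\in B$, we get
\begin{equation}\label{eq:coord}
|z_j|\le\min\{8d(\gamma/\sigma_j+2),\ 2\sigma_j\}.
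\end{equation}
Also $|\sum_{j\in I_i}u_j(y)|\le4$. Since $\sigma_j\ge8d^2$ on $I_i$, inequality \eqref{eq:uz} at $y$ gives
\begin{equation}\label{eq:class}
\Bigl|\sum_{j\in I_i}z_j\Bigr|\le\tfrac12\|z\|_\infty+12d^2 .
\end{equation}

\emph{The first loop.} We have $\|z(0)\|_\infty\le\sigma_1=\gamma_0$. We show that a step with $\gamma=\gamma_k$ gives $\|z\|_\infty\le\gamma_{k+1}$. Consider the window $km<j\le(k+1)m$. The first bound in \eqref{eq:coord} applies before the window and the second after it. So outside the window
\[
|z_j|\le\beta:=24d\,(72d^2)^k\sigma_{(k+1)m+1}.
\]
Let $j$ attain $\|z\|_\infty$. If $j$ is outside the window, then $\|z\|_\infty\le\beta$. If $\sigma_j<8d^2$, then $\|z\|_\infty\le16d^2$. Otherwise $j$ belongs to some $I_i$ and is its only element in the window. Then \eqref{eq:class} gives $\|z\|_\infty\le d\beta+\frac12\|z\|_\infty+12d^2$. In all cases
\[
\|z\|_\infty\le2d\beta+24d^2\le3d\beta=\gamma_{k+1}.
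\]

\emph{The second loop.} Since $m^2\ge d$, we have $\gamma_m=(72d^2)^m$, which no longer depends on $F$. For $\gamma\ge16d$, inequality \eqref{eq:coord} gives $\|z\|_\infty\le16d+4\sqrt{d\gamma}\le8\sqrt{d\gamma}$. Each iteration replaces $\gamma/(64d)$ by its square root. Hence the loop stops after $O(\log d)$ calls with $\|z(x)\|_\infty\le128d$.

\emph{The last loop.} Inequality \eqref{eq:third} with $t=2$ gives
\[
\tfrac12H-\tfrac52I\preceq\nabla^2F\preceq3H\quad\text{on }B .
\]
So the gap $\delta=F(x)-F(x_*)$ starts at a value of at most $\frac32\|z(x)\|^2=O(d^3)$. At an iterate $x$, put $h=x_*-x$ and $b=F(x_*)-F(x)-\la\nabla F(x),h\ra\ge0$. The lower bound on the Hessian gives $\la Hh,h\ra\le4b+20$. Comparing the next iterate with $x+\alpha h$, we get for $0<\alpha\le1/6$
\[
\delta_{\rm new}\le\delta-\alpha(\delta+b)+\tfrac32\alpha^2(4b+20)\le(1-\alpha)\delta+30\alpha^2 .
\]
Take $\alpha=\min\{1/6,\e/60\}$. After $k$ iterations the gap is at most $(1-\alpha)^kO(d^3)+\e/2$, so the stated number of iterations suffices. The initial calls and the first loop use $2m+1$ calls, which completes the count.
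\end{proof}
\end{document}
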